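# RARE-EVENT SIMULATION IN POLYLOGARITHMIC TIME FOR FINITE-DIMENSIONAL, BLACK-BOX, EXP-LOG-ANALYTIC MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of the small probability $\alpha$ that a fixed function of finitely many random inputs exceeds a high threshold, when the function can only be evaluated. We give one algorithm that attains vanishing relative mean squared error, with work polynomial in $\ln(1/\alpha)$, for every exp-log-analytic model. These are the models built from arithmetic, branching, exponentials, logarithms, restricted analytic functions and optimization. Inputs may be light-tailed, heavy-tailed or dependent, and no continuity, monotonicity, convexity or scaling limit is assumed. For the larger class of models definable in an o-minimal structure, the same algorithm needs work $\alpha^{-o(1)}$, and no algorithm can even find the rare set at a prescribed rate of this form for all of them. Work is counted in exact real arithmetic, the estimator may be biased, and the constants and the degree of the polynomial depend on the model.

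## 1 INTRODUCTION

Many risk measures have the form $\alpha(y)=P(h(X)>y)$, where $X$ is a random vector of fixed dimension and $y$ is large. Naive simulation needs about $1/\alpha(y)$ samples. Most provably efficient methods start from a description of how the event happens, and this description has to be worked out for each new model. Huang and Shahabuddin (2004) proposed treating all finite-dimensional problems, light-tailed or heavy-tailed, by one method. They used hazard rate twisting (Juneja and Shahabuddin 2002), tuned by a scaling limit of $h$. Section 3 shows that no change of measure with independent inputs can complete this program, even for a quadratic loss in two variables.

In this paper we carry out the program by other means. Our algorithm sees only values of the simulation output. For every fixed exp-log-analytic model it estimates $\alpha(y)$ with vanishing relative error in $(\ln(1/\alpha(y)))^{O(1)}$ real operations, where the exponent depends on the model. This count includes all computation as well as the evaluations. For every o-minimal model the count is $\alpha(y)^{-o(1)}$.

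The closest earlier result that we know is that of Deo and Murthy (2021). Their black-box importance sampler is logarithmically efficient when $h$ is asymptotically homogeneous and the input law meets certain tail regularity conditions. Bai et al. (2020) treat explicitly given piecewise linear models, and Arief et al. (2021) certify bounds for monotone black-box models. Li et al. (2026) and Wang, Katsevich and Tong (2026) use the curvature of the rare set near a most likely point. Volumes can also be computed for convex bodies (Dyer, Frieze and Kannan 1991) and for explicitly given semialgebraic sets (Lairez, Mezzarobba and Safey El Din 2019). Each of these guarantees needs either a special shape or a formula.

A second line of work raises the threshold in stages. It includes subset simulation (Au and Beck 2001), nested sampling (Skilling 2006) and adaptive splitting (Cérou and Guyader 2007). These methods have polylogarithmic cost if one can sample from the conditional law at each stage (Guyader, Hengartner and Matzner-Løber 2011). We adopt their levels, and our contribution is to construct the conditional sampler. It follows thin, curved parts of the rare set by a nested form of predictor-corrector continuation (see Allgower and Georg 1990). The analysis shows that, for a fixed model, no part of the rare set that matters later is lost on the way.

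Section 2 states the problem and the main theorem, and Section 3 gives examples. In Section 4 we cover most of the rare set by chains of boxes with polynomial walls. In Section 5 we sample from these boxes and prove the theorem. Section 6 shows that the polylogarithmic bound cannot extend to all o-minimal models, and Section 7 returns to the examples. The exponents we obtain are large, and we make no claim of practical speed.

## 2 THE PROBLEM

We include the generation of the inputs in the model. Thus a *model* is a Borel function $g:Q\to\mathbb R$ on $Q=(0,1)^m$, and the output is $g(U)$ with $U$ uniform on $Q$. For independent inputs with hazard functions $\Lambda_i$, one may take $X_i=\Lambda_i^{-1}(-\ln U_i)$ and $g(U)=h(X)$. Write $|\cdot|$ for volume and put

$$A_y=\{u:g(u)>y\},\qquad \alpha=\alpha(y)=|A_y|,\qquad L=L(y)=\ln(1/\alpha(y)).$$

We assume throughout that $\alpha(y)>0$ for all $y$.

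Given a collection of real functions, a set is *definable* if it can be described by a finite formula using these functions, real constants, arithmetic, inequalities, logical connectives and quantifiers over real variables. A function is definable if its graph is. The resulting structure is *o-minimal* if each definable subset of $\mathbb R$ is a finite union of points and intervals. A *restricted analytic function* is the restriction to a compact cube of a function analytic near that cube.

**Definition 2.1** *A model is tame if it is definable in some o-minimal structure. It is exp-log-analytic if it is definable in the structure $\mathbb R_{\rm an,exp}$ generated by $\exp$ and all restricted analytic functions.*

Exp-log-analytic models are tame (van den Dries and Miller 1994). We charge one unit for an arithmetic operation, a square root, a comparison, a uniform random number or an evaluation of $g$.

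**Theorem 2.2** *For each $m$ there are a constant $c$ and an algorithm with the following properties. Given $y$, an integer $M\ge2$ and black-box access to $g$, it uses at most $M^c$ operations and returns $Z\ge0$ with $EZ\le\alpha(y)$. For each $\kappa_0\ge1$, the bound*

$$E\Big(\frac Z{\alpha(y)}-1\Big)^2\le (L(y)+\ln M)^{-\kappa_0}\tag{1}$$

*holds in each of the following cases.*

*(a) The model is exp-log-analytic and $M\ge\max(M_0,L(y)^{C_0})$. Here $M_0$ and $C_0$ depend only on $g$ and $\kappa_0$.*

*(b) The model is tame, $0<\eta\le1$, and $M\ge\max(M_0,\alpha(y)^{-\eta})$. Here $M_0$ depends only on $g$, $\kappa_0$ and $\eta$.*

Thus $n$ operations reach probabilities as small as $\exp(-n^{\delta})$ in case (a), for some $\delta>0$ and all large $n$. In case (b) they reach every fixed negative power of $n$. Some dependence on $g$ is unavoidable, since a model can hide its whole tail in a fixed cube of arbitrarily small volume.

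## 3 EXAMPLES

**Example 1** (*Sums and PERT Networks*): Exponential, Weibull and Pareto variables are exp-log-analytic functions of a uniform variable. By the Box–Muller formula, normal and lognormal vectors with any correlations are exp-log-analytic functions of several uniforms. So are multivariate $t$ vectors with integer degrees of freedom. Sums, longest paths and shortest paths with any mixture of these inputs are therefore exp-log-analytic.

**Example 2** (*Portfolio Losses*): With the same inputs, the class contains quadratic losses and the payoffs of any finite book of long and short calls, puts, digital options and discretely monitored barrier options. The normal distribution function, which occurs in the Black–Scholes formula, needs a larger structure. Speissegger (1999) showed that every o-minimal structure has an o-minimal enlargement that contains $\exp$ and is closed under antiderivatives of continuous functions of one variable. Hence Black–Scholes losses are tame, as are gamma inputs of any shape.

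**Example 3** (*A Hedged Quadratic Loss*): Let $X_1,X_2$ be independent with $P(X_i>x)=(1+x)^{-\beta}$, and let

$$h(X)=X_1-(X_1-X_2)^2.$$

The event $h(X)>y$ forces $X_1>y$ and $|X_2-X_1|<\sqrt{X_1}$. Integration gives $\alpha(y)=O(y^{-2\beta-1/2})$.

Choose $k=\lfloor\sqrt y\rfloor$ disjoint intervals $I_j\subset(2y,3y)$ of length $\sqrt y$. Each square $I_j\times I_j$ lies in the rare set and has probability $P_j$ of order $y^{-2\beta-1}$. Suppose an importance sampler keeps the inputs independent and gives $I_j$ marginal probabilities $a_j$ and $b_j$. By the Cauchy–Schwarz and arithmetic-geometric mean inequalities, its second moment is at least

$$\sum_j\frac{P_j^2}{a_jb_j}\ge k^3\min_jP_j^2\ge {\rm const}\cdot\sqrt y\,\alpha(y)^2 .$$

So every such sampler, including hazard rate twisting, loses a power of $1/\alpha$. The homogeneity assumption of Deo and Murthy also fails, because the limit $-(x_1-x_2)^2$ of $h(nx)/n^2$ is nowhere positive.

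## 4 GEOMETRY OF THE RARE SET

### 4.1 Preliminaries: Definable Families

Fix an o-minimal structure in which $g$ is definable. By Speissegger's theorem we may assume it contains $\exp$. A family is definable if it is jointly definable in its variables and parameters. We use the following standard facts (van den Dries 1998).

- The members of a definable family of sets have boundedly many connected components. The members of a definable family of functions of one variable have boundedly many intervals of monotonicity.
- A definable set splits into finitely many cells, on which given definable functions are $C^r$ for any prescribed $r$. Cells are connected and are definably homeomorphic to open sets or points. Fixing the first coordinates of a cell gives a cell or the empty set.
- The boundary of a definable subset of $\mathbb R^n$ has dimension less than $n$ and volume zero. Dimension is additive over fibers of constant dimension.

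Write $[u\pm\rho]$ for the closed cube of radius $\rho$ about $u$. Constants $C$ may change from line to line. They do not depend on the parameters of a family.

**Lemma 4.1** *Let $D_z\subset Q$ and $f_z:Q\to[0,1]$ be definable families.*

*(a) The set of $u\in D_z$ with $[u\pm s]\not\subset D_z$ has volume at most $Cs$.*

*(b) The parameter set splits into finitely many cells on which $z\mapsto 1_{D_z}$ is continuous in $L^1$.*

*(c) For each $r$ there is a definable family $E_{z,s}$ with $|E_{z,s}|\le Cs$, outside which $f_z$ is $C^r$ and $|\partial^\nu f_z|\le s^{-|\nu|}$ for $|\nu|\le r$.*

*Proof.* (a) Erode the set in one coordinate direction at a time. Each step removes length at most $2s$ from each of boundedly many intervals on a line.

(b) Use induction on the dimension of the parameter set, which we may take to be open in $\mathbb R^n$. The boundary of $\{(z,u):u\in D_z\}$ has a null fiber over every $z$ outside a definable set of dimension less than $n$. At such $z$, continuity follows by dominated convergence. Apply the induction hypothesis to the remaining set, and refine into cells.

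(c) Start from an open definable set of full volume on which $f_z$ is $C^r$. Suppose $|\partial^\nu f_z|\le s^{-|\nu|}$ on an open definable subset $O$. Piecewise monotonicity on lines gives $\int_O|\partial_i\partial^\nu f_z|\le Cs^{-|\nu|}$. Remove the closure of the set where the integrand exceeds $s^{-|\nu|-1}$. Its volume is at most $Cs$, and finitely many such steps suffice. ∎

Volumes need not be definable functions of parameters, so we use a substitute. For $A\subset Q$ and $x\in\mathbb R^i$, let $a(x)$ be the $(m-i)$-dimensional volume of the slice of $A$ whose first $i$ coordinates equal $x$. Thus $a=|A|$ for $i=0$ and $a=1_A$ for $i=m$. Define

$$G_m=1_A,\qquad G_{i-1}(x)=\sup_{\tau>0}\ \tau\,|\{t:G_i(x,t)\ge\tau\}|.$$

If $A$ ranges over a definable family, so do the $G_i$, since each length is a sum of boundedly many interval lengths.

**Lemma 4.2** *We have $G_i(x)\le a(x)$. If $G_i(x)\le\tau\le1$, then $a(x)\le\tau(1+\ln(1/\tau))^m$.*

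*Proof.* The first claim follows from Markov's inequality. The function $\phi(\tau)=\tau(1+\ln(1/\tau))$ is increasing and concave on $[0,1]$, and

$$\int_0^1 G_i(x,t)\,dt\le\int_0^1\min(1,G_{i-1}(x)/\tau)\,d\tau=\phi(G_{i-1}(x)).$$

Jensen's inequality and downward induction bound $a(x)$ by the $(m-i)$th iterate of $\phi$ at $G_i(x)$. Since $\phi(\tau)\ge\tau$, each iteration starting from $\tau$ multiplies by at most $1+\ln(1/\tau)$. ∎

For $A=A_y$, the definable function $\ell(y)=\ln(1/G_0)$ therefore satisfies $\ell\sim L$ and $G_0\le\alpha\le CL^mG_0$ as $y\to\infty$.

### 4.2 Derivative Bounds of All Orders

For exp-log-analytic models, one exceptional set serves derivatives of every order. Controlled derivatives and Taylor approximation are the basis of Yomdin's (1987) parametrizations, and the growth allowed below is that of Pila's (2006) mild maps. What we need in addition is that the exceptional sets form a single definable family.

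**Lemma 4.3** *Let $f_z:Q\to[0,1]$ be a family definable in $\mathbb R_{\rm an,exp}$. There is a definable family $E_{z,s}$, $0<s<1/2$, with $|E_{z,s}|\le Cs$, outside which $f_z$ is smooth and*

$$|\partial^\nu f_z|\le(|\nu|/s)^{C|\nu|}\qquad\text{for all }\nu\ne0 .$$

Call a function *subanalytic* if it is definable from the restricted analytic functions alone. The proof uses three known results.

1. In $\mathbb R_{\rm an,exp}$, cells can be chosen on which given definable functions are analytic (van den Dries and Miller 1994).
2. Every function definable in $\mathbb R_{\rm an,exp}$ is given, on finitely many definable pieces, by compositions of subanalytic functions, $\exp$ and $\ln$ (van den Dries, Macintyre and Marker 1994). The way we adjoin exponentials below also comes from that paper.
3. The domain of a subanalytic function $F(x',x)$, with $x$ scalar, splits into finitely many subanalytic cells of two kinds (Parusiński 1994; Lion and Rolin 1997). On the first kind, $x$ is a subanalytic function of $x'$. On the second, $x\ne\theta$ and
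$$F=b\,|x-\theta|^{q}\,\Psi\big(b_1|x-\theta|^{q_1},\dots,b_n|x-\theta|^{q_n}\big).\tag{2}$$
Here $b,b_j,\theta$ are subanalytic functions of $x'$ and the exponents are rational. The arguments of $\Psi$ stay in a compact set, near which $\Psi$ is analytic and has no zero.

*Proof of Lemma 4.3.* Call a definable set of triples $(z,s,u)$ *thin* if its sections in $u$ have volume $O(s)$, uniformly in $z$. Fix an ultrafilter of definable sets that contains no thin set, and say that a statement holds *eventually* if it holds on some member.

It suffices to prove that the desired bound holds eventually for every such ultrafilter. Indeed, suppose that no finite union of thin sets and definable sets carrying the bound covered all triples. Their complements would then extend to an ultrafilter for which the claim fails.

By Lemma 4.1(a), a statement that holds eventually also holds, eventually, throughout $[u\pm s]$. Identify definable functions that eventually agree. These *germs* form a field, on which the derivatives $\partial_i$ in $u$ act. Call a germ $f$ *steady* or *mild* if, for some $C$, it eventually satisfies the corresponding bound

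$$|\partial^\nu f|\le|f|\,(|\nu|/s)^{C|\nu|},\qquad\text{or}\qquad |\partial^\nu f|\le\big(|\nu|(1+|f|)/s\big)^{C|\nu|},$$

for all $\nu\neq0$ at once. Steady germs are mild. A *unit* is a germ $\Psi(f_1,\dots,f_n)$, with $\Psi$ as in (2) and the $f_j$ bounded and mild.

Faà di Bruno's formula has the following consequence. Suppose the inner functions of a composition have $k$th derivatives at most $(kH)^{Ck}$ at a point, for all $k\ge1$, where $H\ge2$. Suppose the outer function has $k$th derivatives at most $BC^kk!$ at the image point. Then the composition has $k$th derivatives at most $B(kH)^{C'k}$, because the formula has at most $(nk)^k$ terms. Together with the product rule, this gives three rules.

- Products of steady germs are steady, and so are powers of positive steady germs. To see this, divide by the values at the point.
- Units are steady, and a mild germ times a unit is mild.
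- If $f$ is mild, so is $e^f$. Its $k$th derivatives are at most $e^f(k(1+|f|)/s)^{Ck}$. For $f\ge0$ use $1+f\le e^f$. For $f<0$ use $e^f(1+|f|)^{Ck}\le e(Ck)^{Ck}$.

Call a subfield *closed* if it is closed under subanalytic functions. If $K$ is closed and $x\notin K$, every element of the closed field $K\langle x\rangle$ that they generate has the form (2), with $b,b_j,\theta\in K$.

*Step 1: coordinates and logarithms.* Suppose $K$ is closed, is stable under the $\partial_i$, and consists of steady germs. The germs depending only on $(z,s)$ form such a field. Let $x\notin K$ have all $\partial_ix\in K$, and put $\xi=x-\theta$ with $\theta\in K$.

Each $\partial_i\xi$ is steady. So eventually, throughout $[u\pm s]$, the function $\xi$ has no zero and $|\partial_i^2\xi|\le s^{-C}|\partial_i\xi|$, with $C\ge1$. Within distance $s^C$ of $u$ in direction $i$, the derivative $\partial_i\xi$ keeps its sign and changes by a factor of at most $e$. As $\xi$ does not reach zero on either side,

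$$|\xi(u)|\ge s^C|\partial_i\xi(u)|/e .$$

Hence $\xi$ is steady. By (2), all of $K\langle x\rangle$ is steady. Differentiating (2) shows that this field is stable under the $\partial_i$.

This applies to $x=u_i$ and to $x=\ln|f|$ for $0\ne f\in K$. Zorn's lemma gives a closed field of steady germs that contains all coordinates and is closed under logarithms.

*Step 2: exponentials.* Suppose $K$ is closed, is closed under logarithms, and consists of mild germs. Let $x=e^f\notin K$ with $f\in K$. Each nonzero monomial $bx^q=\pm\exp(\ln|b|+qf)$, with $b\in K$, is mild.

For $0\ne\theta\in K$, eventually $|x/\theta|<1/2$ or $|x/\theta|>2$. Otherwise $f-\ln|\theta|$ would be bounded, and the restricted exponential would put $x$ in $K$. Thus any power of $|x-\theta|$ is a monomial times a unit. By (2), each nonzero element of $K\langle x\rangle$ is a monomial times units. It is therefore mild, and the logarithm of its absolute value lies in $K\langle x\rangle$.

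Zorn's lemma now gives a closed field of mild germs that contains the coordinates and is closed under $\exp$ and $\ln$. By result 2 it contains the germ of $f_z$. Since $|f_z|\le1$, the lemma follows. ∎

### 4.3 Covering the Rare Set by Boxes

Write $x_{\le i}$ for $(x_1,\dots,x_i)$, and similarly $x_{<i}$.

**Definition 4.4** *An $M$-box for $A\subset Q$ consists of polynomials $p_i(x_{<i})$ of degree at most $M$, and powers of two $w_i,W_i$ with*

$$2^{-M}\le w_i\le1,\qquad w_i\le W_i\le Mw_i\qquad(1\le i\le m).\tag{3}$$

*With $v_i=\prod_{l>i}w_l$ and $B_i=\{x\in\mathbb R^i:|x_l-p_l(x_{<l})|\le2w_l\text{ for }l\le i\}$, we require:*

*(B1) $B_m\subset A$.*

*(B2) $a(x)\le Mv_i$ for $x\in B_i$ and $0\le i\le m$.*

*(B3) $a(x,t)\le v_i/4$ whenever $x\in B_{i-1}$ and $W_i<|t-p_i(x)|\le9W_i$.*

Condition (B2) says that the box holds a fair share of each slice. Condition (B3) separates it from distant heavy slices, so that errors in following it will not accumulate.

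A point $z\in\mathbb R^m$ is *$i$-centered* if $|z_l-p_l(z_{<l})|\le w_l$ for all $l>i$. A *core* is a set of volume at least $|A|/M$ whose points are all $0$-centered in one $M$-box. A *cluster* is a union of cores, any two of which are joined by a chain of fewer than $4M$ cores with consecutive overlaps of volume at least $|A|/(2M^2)$. These properties persist when $M$ increases.

**Proposition 4.5** *Let $g$ be tame, $\kappa_0\ge1$ and $0<\eta\le1$. There are $\kappa\ge\kappa_0$ and $J$ such that, for all large $y$, the set $A_y$ contains at most $J$ clusters with an integer parameter $M(y)$ and the following properties.*

*(a) Each cluster has volume at least $L^{1-\kappa}\alpha$.*

*(b) Together they miss a part of $A_y$ of volume at most $(J+1)L^{-\kappa-1}\alpha$.*

*(c) $L^{\kappa+1}\le M(y)\le\alpha^{-\eta}$. If $g$ is exp-log-analytic, one can take $M(y)\le L^{C}$, where $C$ depends only on $g$ and $\kappa_0$.*

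*Proof.* *Step 1: coordinates.* Form the $G_i$ for $A_y$. Let $J_0$ bound the number of components of all sets $\{t:G_i(x,t)\ge\tau\}$. Put $\tau_0=G_0$ and $\tau_m=1$. Choose real numbers $\tau_i\in[G_0^2,1]$ for $0<i<m$, and indices $j_1,\dots,j_m\le J_0$.

Let $e_i(x_{<i})$ be the left endpoint of the $j_i$th component of $\{t:G_i(x_{<i},t)\ge\tau_i\}$, or $0$ if there is no such component. Define a bijection $x=\Phi(u)$ of $\mathbb R^m$ by

$$x_i=e_i(x_{<i})+\omega_iu_i,\qquad\omega_i=2\tau_{i-1}/\tau_i .$$

By Fubini's theorem, $\Phi$ multiplies volumes by $2^mG_0\le2^m\alpha$. The function $f_i(u)=e_i(\Phi(u)_{<i})$ takes values in $[0,1]$ and depends only on $u_{<i}$. Let

$$S=\{u\in Q:\ \tau_i\le G_i(\Phi(u)_{\le i})<2\tau_i\text{ for }1\le i\le m\}.$$

Then $\Phi(S)\subset A_y$.

By Lemma 4.2, the points of $A_y$ at which some $G_i$ is below $2G_0^2$ have volume $O(L^m\alpha^2)$. For any other point $x\in A_y$, choose powers of two with $\tau_i\le G_i(x_{\le i})<2\tau_i$ for $0<i<m$. The component containing $x_i$ has length at most $G_{i-1}(x_{<i})/\tau_i<\omega_i$. So $O(L^m)$ of the sets $\Phi(S)$ cover these other points, up to a null set.

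*Step 2: separation and cores.* Introduce two small parameters $\rho\le s$, and set $R_{i,n}=100^n\omega_i\rho^{-m-1}$. For $x\in\Phi(S)$, the set

$$\{t:G_i(x_{<i},t)\ge\rho^{m+1}\tau_i\}\tag{4}$$

has at most $J_0$ components, each shorter than $R_{i,0}$. Each component meets at most two of the annuli

$$R_{i,n}<|t-e_i(x_{<i})|\le100R_{i,n},\qquad 1\le n\le2J_0+1 .$$

Some annulus therefore misses (4). For $\mathbf n=(n_1,\dots,n_m)$, let $S_{\mathbf n}\subset S$ be the set on which annulus $n_i$ misses (4) for every $i$. These sets cover $S$.

Let $E$ be the union of the exceptional sets of the $f_i$, with parameter $s$. In the exp-log-analytic case take them from Lemma 4.3. In the general case put $\beta=\eta/(3m+9)$, fix an integer $r>(3m+2)/\beta$, and use Lemma 4.1(c) with order $r+1$.

Call $u^0$ *regular* if $[u^0\pm4\rho]\subset S_{\mathbf n}\setminus E$. For regular $u^0$ consider the set

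$$D=\Phi([u^0\pm\rho/4]),\qquad |D|=\rho^mG_0 .$$

By Lemma 4.1(a) and Step 1, these sets cover $A_y$ except for volume $CL^m(s+\alpha)\alpha$.

They form a definable family with parameters $(y,s,\rho,\tau,j,\mathbf n,u^0)$. Split its parameter set into $J$ cells as in Lemma 4.1(b). The number $J$ is thus fixed before $s$ and $\rho$ are chosen.

Put $b=\kappa_0+(2m+4)J+1$. In the general case choose $s=G_0^\beta$ and $\rho=s^2$. In the exp-log-analytic case choose

$$s=\ell^{-b-m-1},\qquad r=\lceil(3m+1)\ell\rceil,\qquad\rho=\ell^{-C'},$$

with $C'$ so large that $\rho\le s$ and $4m\rho((r+1)/s)^C\le1/e$ for large $y$. Here $C$ is the constant of Lemma 4.3.

In both cases the following hold for large $y$:

- $4G_0\le\rho\le L^{-b-m-1}$, and the uncovered volume is at most $L^{-b}\alpha$.
- On $[u^0\pm4\rho]$, the function $f_i$ has Lipschitz constant at most $1/G_0$ for the maximum norm.
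- On this cube, $f_i$ is within $G_0^{3m+1}$ of its Taylor polynomial $T_i$ of degree $r$ at $u^0$.

Set $M(y)=\lceil\rho^{-m-3}\rceil$. Then (c) holds for any $\kappa\le b-1$, and $|D|\ge\alpha/M(y)$.

*Step 3: each $D$ is a core.* Define polynomials of degree at most $r^m\le M(y)$ by

$$\tilde u_i(x)=\frac{x_i-T_i(\tilde u_{<i}(x))}{\omega_i},\qquad p_i(x_{<i})=T_i(\tilde u_{<i}(x))+\omega_iu_i^0 .$$

Let $x=\Phi(u)$, with $|u_l-u_l^0|\le3\rho$ for $l<i$. Since $\omega_l\ge2G_0^2$, the errors $\delta_i=\max_{l\le i}|\tilde u_l-u_l|$ satisfy

$$\delta_i\le\frac{G_0^{3m+1}+\delta_{i-1}/G_0}{2G_0^2},\qquad\delta_0=0 .$$

By induction $\delta_i\le G_0^{3m+1-3i}\le\rho/4$, which also keeps the arguments of $T_i$ in the cube where its bound applies. Hence

$$|x_i-p_i(x_{<i})-\omega_i(u_i-u_i^0)|\le\rho\omega_i/4.\tag{5}$$

Choose powers of two $w_i\in(\rho\omega_i/2,\rho\omega_i]$ and $W_i\in[2R_{i,n_i},4R_{i,n_i})$. By (5), all points of $D$ are $0$-centered. Again by (5), each point of $B_i$ is the initial part of a point of $\Phi([u^0\pm3\rho])$. This gives (B1), and hence $w_i\le1$. The rest of (3) follows from $w_i\ge\rho G_0^2$ and $1\le W_i/w_i\le C\rho^{-m-2}$.

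We have $v_i\ge\rho^m\tau_i$. On $B_i$, Lemma 4.2 gives $a\le CL^m\tau_i$, which proves (B2).

By (5), $|p_i-e_i|\le2\omega_i\le R_{i,n_i}$. So the points $t$ in (B3) lie in the annulus that misses (4). There Lemma 4.2 gives $a\le CL^m\rho^{m+1}\tau_i\le v_i/4$, which proves (B3).

*Step 4: clusters.* Write $M=M(y)$. Let $P_j(y)$ be the union of the cores in the fiber of the $j$th cell over $(y,s(y),\rho(y))$. Join two of these cores if their overlap has volume at least $\alpha/(2M^2)$. The fiber is connected and the cores vary continuously in $L^1$, so this graph is connected.

Any $2M$ pairwise unjoined cores would have a union of volume greater than $2\alpha-\alpha$, which is impossible. Alternate vertices of a shortest path are unjoined, so such a path has fewer than $4M$ vertices. Thus each nonempty $P_j(y)$ is a cluster.

*Step 5: a gap in the volumes.* The family $P_j(y)$ is definable. Let $G^{(j)}(y)\le G_0$ be its volume substitute from Lemma 4.2. By eventual monotonicity, the limit

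$$\lambda_j=\lim_{y\to\infty}\frac{\ln(G_0/G^{(j)})}{\ln\ell}\in[0,\infty]$$

exists. We set $\lambda_j=\infty$ if $G^{(j)}$ is zero for all large $y$. Choose $\kappa\in[\kappa_0,b-1]$ at distance at least $m+2$ from every $\lambda_j$.

By Lemma 4.2, for large $y$ we have $|P_j|\ge L^{1-\kappa}\alpha$ if $\lambda_j<\kappa$, and $|P_j|\le L^{-\kappa-1}\alpha$ otherwise. Keeping the clusters of the first kind proves (a) and (b). ∎

## 5 FAST SIMULATION

### 5.1 Preliminaries: Samplers and Pooling

A *sampler* for a set $A$ returns either a point or a failure. Its output has density $\pi(x)/V$, where $V$ is known and $0\le\pi\le1_A$. If $Z$ is $V$ times the frequency of success in $T$ independent runs, then

$$EZ=\int\pi\le|A|,\qquad {\rm Var}\,Z\le V|A|/T.\tag{6}$$

A *test* for the sampler accepts a given point $x$ with probability $\pi(x)$.

Samplers with tests can be pooled as in Karp, Luby and Madras (1989). Put $V=\sum_jV_j$ and run sampler $j$ with probability $V_j/V$. Keep its output only if independent tests for all earlier samplers reject it. The pooled sampler has

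$$\pi=\sum_j\pi_j\prod_{l<j}(1-\pi_l)=1-\prod_j(1-\pi_j)\ge\max_j\pi_j.\tag{7}$$

Call a quantity *negligible* if it is at most $Ce^{-M/C}$. Multiplying by a fixed power of $M$ preserves this property. In this section, $c$ denotes constants that depend only on $m$.

### 5.2 Sampling from a Box Given One of Its Points

Fix $A$ and widths satisfying (3), and put $N=M^2$. We define two procedures by downward induction on $i$. They use the widths and membership in $A$, but not the polynomials $p_l$. A point $z\in\mathbb R^m$ is *above* $x\in\mathbb R^i$ if $z_{\le i}=x$.

**Sample$_i(x,\mathcal L)$** takes a list $\mathcal L$ of $n$ points above $x\in\mathbb R^i$. For $i=m$ it returns $x$ if $x\in A$, and fails otherwise. For $i<m$:

1. Pick $z\in\mathcal L$ uniformly, and pick $t$ uniformly within $3w_{i+1}$ of $z_{i+1}$. Fail if $t$ also lies in the corresponding interval of an earlier member of $\mathcal L$.
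2. For each $z\in\mathcal L$, run Move$_{i+1}$ from $z$ along the segment joining $(x,z_{i+1})$ to $(x,t)$. Concatenate the outputs into a list $\mathcal L'$.
3. Return Sample$_{i+1}((x,t),\mathcal L')$.

Move always returns $N$ points, and the retained $t$ has density $1/(6nw_{i+1})$ on the union of the intervals. So this procedure is a sampler for the slice of $A$ above $x$, with

$$V=v_i\prod_{l=0}^{m-i-1}6nN^l .$$

To test a point, repeat the procedure with its coordinates in place of the random values $t$. Accept if each coordinate lies in the current union of intervals and the point lies in $A$.

**Move$_i(\gamma,z)$**, for $i\ge1$, takes a polynomial curve $\gamma:[0,1]\to\mathbb R^i$ of degree at most $M^{i-1}$ and a point $z$ above $\gamma(0)$. It returns $N$ points above $\gamma(1)$. For $i=m$ these are copies of $\gamma(1)$. For $i<m$, put

$$w=w_{i+1},\quad W=W_{i+1},\quad d=M^i,\quad\sigma=\frac1{8d^2M},\quad t_*=\frac w{2d^2}.$$

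Use the times $t_0=0$ and $t_{j+1}=\min(1,\,t_j+\sigma\max(t_j,t_*))$. Start with $\xi_0=z_{i+1}$ and a list $\mathcal L_0$ of $N$ copies of $z$. Pass from $t_j$ to $t_{j+1}$ as follows, where $V$ always refers to the sampler being run.

1. *Fit.* If $t_j\le t_*$, let $q$ be the constant $\xi_0$. Otherwise find a polynomial $q$ of degree at most $d$ with $|q(t_l)-\xi_l|\le2W$ for all $l\le j$. Use the ellipsoid method for $M^c$ steps, and take $q=0$ if it fails.
2. *Predict.* From each $z\in\mathcal L_j$, run Move$_{i+1}$ along
$$t\mapsto(\gamma(t),\ z_{i+1}+q(t)-q(t_j)),\qquad t_j\le t\le t_{j+1},$$
rescaled to $[0,1]$. Concatenate the outputs into $\mathcal L'$.
3. *Resample.* Run Sample$_i(\gamma(t_{j+1}),\mathcal L')$ a total of $2NV/v_i$ times. Let $\mathcal L_{j+1}$ consist of the first $N$ successes, padded if necessary with arbitrary points above $\gamma(t_{j+1})$.
4. *Correct.* For each $z\in\mathcal L_{j+1}$ with $|z_{i+1}-q(t_{j+1})|\le5W$, run Sample$_{i+1}(z_{\le i+1},\{z\})$ a total of $MV/v_{i+1}$ times. Let $\xi_{j+1}=z_{i+1}$ for the first $z$ with at least $M/2$ successes. If there is none, let $\xi_{j+1}=0$.

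The output is the list at time $1$.

There are $O(\sigma^{-1}(M+\ln d))$ time steps. All list sizes and numbers of runs are at most $M^c$, and the recursion has depth $O(m)$. Both procedures therefore use at most $M^c$ operations, whether or not the widths belong to a box.

**Lemma 5.1** *Suppose the widths are those of an $M$-box for $A$.*

*(a) Let $i<m$, and let $\mathcal L$ contain an $(i+1)$-centered point $z$ with $z_{\le i+1}\in B_{i+1}$. Then for Sample$_i(x,\mathcal L)$, the quantity $1-\pi$ is negligible at every $i$-centered point above $x$.*

*(b) If $\gamma$ stays in $B_i$ and $z$ is $i$-centered, then the output of Move$_i(\gamma,z)$ contains an $i$-centered point, except with negligible probability.*

*The constants depend only on $m$.*

*Proof.* We may assume that $M$ is large. Use downward induction, noting that (b) is trivial for $i=m$.

(a) Let $z'$ be $i$-centered above $x$. Then $|z'_{i+1}-z_{i+1}|\le3w_{i+1}$, and the segment from $z_{\le i+1}$ to $z'_{\le i+1}$ lies in $B_{i+1}$. By (b) for $i+1$, the next list in the test of $z'$ contains an $(i+1)$-centered point, except with negligible probability. If $i+1<m$, apply (a) for $i+1$. If $i+1=m$, use (B1).

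(b) The polynomial $F(t)=p_{i+1}(\gamma(t))$ has degree at most $d$, and $|F|\le1$ on $[0,1]$ by (B1). We use the Markov inequality for polynomials: on an interval of length $\Delta$, a polynomial $P$ of degree at most $d$ has $\sup|P'|\le(2d^2/\Delta)\sup|P|$.

We show that each step preserves the following statement, except with negligible probability:

$$\mathcal L_j\text{ contains an $i$-centered point, and }|\xi_l-F(t_l)|\le W\text{ for all }l\le j.\tag{8}$$

It holds for $j=0$. Assuming (8), we first claim that

$$|q-F|\le4W\text{ on }[0,t_{j+1}],\qquad q-F\text{ varies by at most }w\text{ on }[t_j,t_{j+1}].\tag{9}$$

If $t_j\le t_*$, this follows from $|F'|\le2d^2$ and $t_{j+1}\le(1+\sigma)t_*$.

Otherwise, the constraints of the fitting step hold on a ball of radius $w/(d+1)$ about the coefficient vector of $F$. Its coefficients are at most $(2d^2)^d$ in absolute value, by repeated use of the Markov inequality. The logarithm of the ratio of the outer and inner radii is thus polynomial in $M$, and the ellipsoid method succeeds in $M^c$ steps (Grötschel, Lovász and Schrijver 1988).

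Now $|q-F|\le3W$ at $t_0,\dots,t_j$, and each point of $[0,t_{j+1}]$ is within $\sigma t_j$ of one of these times. The maximum $H$ of $|q-F|$ on this interval satisfies $H\le3W+2\sigma d^2H$. Hence $H\le4W$. The variation over the last step is at most $2\sigma d^2H\le W/M\le w$. This proves (9).

By (9), the predicted curve from an $i$-centered point stays within $2w$ of $F$ in its last coordinate, so it stays in $B_{i+1}$. By (b) for $i+1$, the list $\mathcal L'$ meets the hypothesis of (a), except with negligible probability.

The $i$-centered points above $\gamma(t_{j+1})$ have volume $2^{m-i}v_i$. So each run in the resampling step succeeds with probability at least $v_i/V$. By (B2), each success is $i$-centered with probability at least $1/M$. Except with negligible probability there are $N=M^2$ successes, and one of them is $i$-centered.

By (9), such a point takes part in the correction step, and its expected number of successes is at least $0.9M$. Every point that takes part has $|z_{i+1}-F(t_{j+1})|\le9W$. If this distance exceeds $W$, then (B3) bounds its expected number of successes by $M/4$. Chernoff's bound gives (8) for $j+1$, except with negligible probability. Summing over the time steps completes the proof. ∎

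Given a finite set of points $\mathcal P$ and a number $\hat\alpha$, let **Pool**$(\mathcal P,\hat\alpha)$ be the pool of the samplers Sample$_0$ with list $\{z\}$. The pool is taken over all $z\in\mathcal P$ and all widths satisfying (3) and $v_0\le\hat\alpha$. There are at most $M^c$ choices of widths. If $\mathcal P$ has $M^4$ points, a run takes at most $M^c$ operations, and

$$V\le M^c\min(\hat\alpha,1).\tag{10}$$

Every $M$-box has $4^mv_0\le|A|$. Lemma 5.1(a) and (7) therefore give the following.

**Lemma 5.2** *If $\hat\alpha\ge|A|/2$, then for Pool$(\mathcal P,\hat\alpha)$, the quantity $1-\pi$ is negligible on every core that meets $\mathcal P$.*

### 5.3 Simulation Algorithm

Let $T=M^{c_1}$, where $c_1$ is a sufficiently large integer depending only on $m$. A *batch* is $T$ fresh runs of a sampler, and its *population* is its first $M^4$ successes. The algorithm stops with output $0$ if a required population is incomplete or a pool is empty.

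*Initialization:* Evaluate $g$ at $M^4$ uniform points. Let $y_1$ be the smaller of $y$ and the $M^3$th largest value. Let $\mathcal S_1$ be the sampler that draws a uniform point and keeps it if it lies in $A_{y_1}$. It has $V=1$.

*Raising the level:* For $k=2,\dots,M$, as long as $y_{k-1}<y$:

- Run a batch of $\mathcal S_{k-1}$. Let $\hat\alpha$ be $V$ times its frequency of success. Let $y_k$ be the smaller of $y$ and a median of $g$ over its population.
- Start with $\mathcal S=\mathcal S_{k-1}$ and repeat the following $4M$ times. Draw a new population $\mathcal P$ from $\mathcal S$, and replace $\mathcal S$ by Pool$(\mathcal P,\hat\alpha)$ for the set $A_{y_k}$.
- Call the resulting sampler $\mathcal S_k$.

*Output:* If some $y_k$ equals $y$, run a batch of $\mathcal S_k$ and let $Z$ be $V$ times its frequency of success. Otherwise let $Z=0$.

### 5.4 The Mean Squared Error

*Proof of Theorem 2.2.* The work is at most $M^c$ by construction, and $EZ\le\alpha(y)$ by (6).

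Take $\kappa$ and $J$ from Proposition 4.5, and write $\alpha_k=\alpha(y_k)$ and $L_k=L(y_k)$. We call a statement *typical* if it fails with negligible probability.

The law of $g(U)$ has finitely many atoms. Indeed, the values whose preimage has interior form a countable definable set, and all other preimages are null. So for large $M$, typically $\alpha_1\ge1/(2M)$, and either $y_1=y$ or $\alpha_1\le2/M$.

In the latter case, a large $M_0$ puts every level above all atoms and within the range of Proposition 4.5. Since $y_k\le y$, the hypothesis on $M$ gives $M\ge M(y_k)$. In case (a) we also take $C_0\ge2\kappa_0$. In both cases we then have $L^{2\kappa_0}\le M$ once $M_0$ is large.

We claim that, typically, the sampler $\mathcal S_k$ satisfies

$$V_k\le M^c\alpha_k,\qquad\int_{A_{y_k}}(1-\pi_k)\le L_k^{-\kappa}\alpha_k,\tag{11}$$

where $c$ does not depend on $k$ or $c_1$. For $k=1$ the integral is zero.

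Suppose (11) holds for $k-1$ and $y_{k-1}<y$. A success of $\mathcal S_{k-1}$ is within total variation distance $L_{k-1}^{-\kappa}$ of the uniform law on $A_{y_{k-1}}$. Chernoff's bound shows that, typically,

$$\alpha_{k-1}/2\le\hat\alpha\le2\alpha_{k-1},\qquad\alpha_k\ge\alpha_{k-1}/4,$$

and either $y_k=y$ or $\alpha_k\le3\alpha_{k-1}/4$. Condition on such values of $y_k$ and $\hat\alpha$. By (10), every pool at this level satisfies the first part of (11).

Fix a cluster $P$ of $A_{y_k}$. Since $A_{y_k}\subset A_{y_{k-1}}$, Proposition 4.5(a) gives

$$\int_P(1-\pi_{k-1})\le L_{k-1}^{-\kappa}\alpha_{k-1}\le5L_k^{-\kappa}\alpha_k\le|P|/2 .$$

Also $|P|\ge\alpha_k/M$, since $P$ contains a core. A success of $\mathcal S_{k-1}$ thus lies in $P$ with probability at least $1/(8M)$. So the first of the $4M$ populations typically meets some core $D_1$ of $P$.

Fix $x\in P$ and a core containing $x$. Join $D_1$ to this core by a chain $D_1,\dots,D_{4M}$, repeating the last core as needed. If population $j$ meets $D_j$, then by Lemma 5.2 the next sampler has $\pi\ge1/2$ on $D_j$. Its success probability is at least $M^{-c}$, so for large $c_1$ the next population is typically complete. Each of its points lies in $D_j\cap D_{j+1}$ with probability at least $1/(4M^2)$. Thus population $j+1$ typically meets $D_{j+1}$.

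It follows that $E(1-\pi_k(x))$ is negligible, uniformly in $x\in P$. Here we put $\pi_k=0$ if the algorithm has stopped. By Fubini's theorem and Markov's inequality, the integral of $1-\pi_k$ over all the clusters is typically at most $\alpha_k/M$. Proposition 4.5(b) and (c) now give

$$\int_{A_{y_k}}(1-\pi_k)\le(J+2)L_k^{-\kappa-1}\alpha_k\le L_k^{-\kappa}\alpha_k .$$

This proves (11). In particular, the missed fraction does not accumulate from level to level.

Typically, then, the algorithm reaches $y$ in at most $2+L/\ln(4/3)\le M$ levels. On this event, (6) and (11) bound the conditional relative variance of $Z$ by $1/M$, for large $c_1$. The conditional relative bias is zero if $y_1=y$. Otherwise its absolute value is at most $L^{-\kappa}$, and $L\ge\ln(M/2)$.

On the exceptional event, (6) and (10) still bound the conditional relative mean squared error by $1+e^L$. That event has negligible probability and $L\le\sqrt M$, so it contributes at most $1/M$. Altogether,

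$$E(Z/\alpha-1)^2\le\Big(\frac3{L+\ln M}\Big)^{2\kappa}+\frac2M .$$

For large $M_0$ this implies (1). ∎

The proof also shows that a success of the last sampler is typically within total variation distance $L^{-\kappa}$ of the zero-variance measure, the law of $U$ given $g(U)>y$.

## 6 A LOWER BOUND FOR GENERAL TAME MODELS

The difference between the two parts of Theorem 2.2 is real. Over all tame models, no prescribed rate of the form $\alpha^{-o(1)}$ suffices to find a point of the rare set. Importance sampling and splitting estimators, including ours, return zero unless they find one.

**Theorem 6.1** *Let $0\le\varphi(L)=o(L)$. For every randomized algorithm that is given $y$ and evaluates $g$ adaptively, there is a tame model with $m=2$ and a sequence $y\to\infty$ along which the following holds. The probability that one of the first $e^{\varphi(L(y))}$ evaluations lies in $A_y$ tends to zero.*

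*Proof.* Let $\mathcal F$ be the open set of $f\in C^\infty[0,1]$ with $0.4<f<0.6$. Define

$$g_f(u)=u_1^{-1}\,1\{|u_2-f(u_1)|<e^{-1/u_1}\}.$$

Then $\alpha(y)=2\int_0^{1/y}e^{-1/t}dt$ for $y\ge1$, so $L\sim y$ for every $f$. Le Gal (2010) proved that each $f$ in a residual subset of $C^\infty[0,1]$ generates an o-minimal structure. By Speissegger's theorem, $g_f$ is then tame.

Put $B=\lceil ye^{\varphi(L)}\rceil=e^{o(y)}$. Let $O_y$ be the interior of the set of $f$ for which the first $B$ evaluations hit $A_y$ with probability less than $1/B$. By Baire's theorem, it suffices to show that $\bigcup_{y>k}O_y$ is dense in $\mathcal F$ for every $k$.

Take a smooth partition of unity $\psi_0,\dots,\psi_{B+1}$ with $\psi_0=1$ on $[2/y,1]$ and $\psi_{B+1}=1$ on $[0,1/y]$. Choose it so that at most two consecutive functions are nonzero at any point, and the $r$th derivatives are $O((By)^r)$. Given $f_0\in\mathcal F$, let

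$$f=f_0+\sum_j\zeta_j\psi_j,$$

where the $\zeta_j$ are independent and uniform on $[0,e^{-y/4}]$. As $y\to\infty$, all these functions tend to $f_0$ in $C^\infty$.

Consider a modified run in which query $n$ is answered truthfully if it involves only $\zeta_0,\dots,\zeta_n$, and is answered by $0$ otherwise. Its location is independent of $\zeta_n,\dots,\zeta_{B+1}$. If it involves an index above $n$, then $u_1<2/y$, and some $\zeta_j$ with $j\ge n$ has weight at least $1/2$ there. So the true answer is nonzero with probability at most $4e^{-y/4}$.

Except with probability $4Be^{-y/4}<1/B$, the true and modified runs therefore agree for $B$ queries and miss $A_y$. Hence the hitting probability is less than $1/B$ for a set of $\zeta$ of positive measure.

Each query has only two possible answers. For a fixed random seed, there are thus finitely many possible locations for the first $B$ queries. For almost every $\zeta$, almost surely none of them satisfies $|u_2-f(u_1)|=e^{-1/u_1}$. By dominated convergence, the hitting probability is continuous at every such $f$. Some of the perturbations therefore lie in $O_y$, which proves density. ∎

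## 7 ILLUSTRATION OF THE RESULTS

**Examples 1 and 2 (Contd.):** Theorem 2.2(a) gives polylogarithmic work for each of the sums, networks, quadratic losses and option payoffs in Section 3, whenever the output is unbounded above. Neither a scaling function nor a most likely point has to be found. For exact Black–Scholes revaluation we obtain only the bound $\alpha^{-o(1)}$ of part (b). The polylogarithmic bound would follow in any o-minimal structure containing $\exp$ for which Lemma 4.3 holds, since the proof uses $\mathbb R_{\rm an,exp}$ nowhere else.

**Example 3 (Contd.):** In the coordinates $u_i=(1+X_i)^{-\beta}$, a fixed fraction of the rare set lies in a strip about $u_2=u_1$, with length of order $y^{-\beta}$ and width of order $y^{-\beta-1/2}$. Hazard rate twisting spreads its effort over all orders of magnitude of $u_1$ and $u_2$, but its boxes remain parallel to the axes. Our algorithm also tries all orders of magnitude, and in addition it learns the center line $p_2(u_1)=u_1$ from evaluations. It needs $(\ln y)^{O(1)}$ operations, whereas every importance sampler with independent inputs needs at least a constant times $\sqrt y$ samples to achieve bounded relative error.
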